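# Gradient Boosted Trees at Interpolation: An Exact Risk Formula for Greedy Splits in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosted trees can be trained until they fit noisy responses almost exactly, often at a modest cost in test error. Existing formulas for this cost concern fixed dictionaries and vanishing step sizes, and extending them to trees grown from the data is an open problem. We determine the training and test curves of stochastic gradient boosting with greedy regression trees of any fixed depth. The features are uniform and binary, the signal is sparse and can be found by the early trees, and the dimension is at least a large power of the sample size.

Let $\nu$ be the learning rate, $\theta<1$ the subsampling fraction and $\sigma^2$ the noise variance. If $\nu<2\theta$, the training error becomes exponentially small and the excess risk converges to $\sigma^2\nu/(2\theta-\nu)$. This limit depends on neither the depth nor the dimension. If $\nu>2\theta$, the limiting training and test curves both grow exponentially.

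## 1 Introduction

Gradient boosting [Fri01, Fri02] repeatedly fits a regression tree to the current residuals and adds a small multiple of it to the predictor. Its statistical guarantees typically require stopping before the noise is fitted [BY03, ZY05, Büh06]. Experiments show, however, that boosted ensembles can predict well after their training error has vanished [WOBM17, BHMM19].

The main theoretical account of this behavior uses the connection between small-step boosting and $\ell_1$ regularization [RZH04]. For Gaussian features in dimension $p\gg n$, the minimum $\ell_1$-norm interpolant has excess risk approximately $\sigma^2/\log(p/n)$ [WDY22]. Su, Li and Liu [SLL26] develop risk asymptotics for continuous-time boosting over a fixed random dictionary, and report similar behavior in experiments with XGBoost. They pose the extension to adaptive, data-dependent trees as an open problem.

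We solve this problem for Friedman's stochastic gradient boosting on high-dimensional binary data. Every split is chosen greedily among all $p$ coordinates, using the same responses that determine the leaf values, and the learning rate is fixed. The answer differs from the $\ell_1$ prediction. The excess risk at interpolation does not decay with $p$. It converges to
$$\sigma^2\,\frac{\nu}{2\theta-\nu}.$$

The proof shows that, once the signal has been learned, the trees fit noise using coordinates that have never been used before. Their contributions are therefore orthogonal on test data, although they cooperate on the training data. A split of squared norm $a^2$ adds $\nu^2a^2$ to the test error and removes $(2\theta\nu-\nu^2)a^2$ from the training error. The ratio of these two amounts gives the formula. The difficulty is to show that a coordinate selected for its extreme correlation with the residuals is not selected again. This requires a precise description of the winning coordinate at each node, and a bound that prevents any one example from dominating the residuals.

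### 1.1 Related Work

Closest to our work is [SLL26]. Sharp results for interpolation over fixed dictionaries also include [WDY22] for regression and [LS22] for maximum $\ell_1$-margin classification. In those two papers the predictor solves a convex program. Our predictor has no such description, so we follow the iterations directly.

Wyner et al. [WOBM17] argued that boosting tolerates noise because its later iterations average one another's errors. Our orthogonality statement is a quantitative form of this idea for regression. Arnould, Boyer and Scornet [ABS23] proved consistency of interpolating median forests, whose splits do not use the responses. Limit theorems for tree boosting are available for modified updates [ZH22], and for randomized splits with a vanishing learning rate [DD24]. Greedy trees on high-dimensional binary features were studied in [SZ20], without boosting. To our knowledge, no exact risk formula was known for greedy tree boosting at interpolation.

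Several ingredients of the proof have precedents. We use exponential tilting as in [BR60]. The inductive bound on the largest residual is a stochastic form of the loss ratio arguments in [CL21, FCB22]. A factor $\nu/(2-\nu)$ also arises from an energy balance in normalized least-mean-squares filtering [Say03].

## 2 Preliminaries

### 2.1 Notation

We identify a function on $\{\pm1\}^p$ with its vector of values on the sample. Thus $x_j$ denotes both a coordinate and a column of the data, and $\chi_A=\prod_{j\in A}x_j$. Products of vectors are entrywise. We write
$$\langle\phi\rangle=\tfrac1n\textstyle\sum_i\phi_i,\qquad \langle\phi,\psi\rangle=\langle\phi\psi\rangle,\qquad \|\phi\|_q=\langle|\phi|^q\rangle^{1/q},\qquad \|\phi\|=\|\phi\|_2 .$$
The unnormalized Euclidean inner product and norm are $v\cdot w$ and $|v|$. The notation $\tilde O$ hides factors $n^{o(1)}$.

### 2.2 Setting

We observe $n$ independent copies of $(x,y)$, where $x$ is uniform on $\{\pm1\}^p$ and $y=f^*(x)+\varepsilon$. The function $f^*$ depends only on the first $s$ coordinates. The noise is independent of $x$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$. The training error and the excess risk are
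$$\hat L(f)=\|y-f\|^2,\qquad R(f)=\mathbb E_x(f(x)-f^*(x))^2 .$$

Starting from $f_0=0$, round $t$ of the algorithm proceeds as follows.

1. Form the residuals $r_t=y-f_t$. Include each example in a subsample $S_t$ independently with probability $\theta$.
2. Grow a tree of depth $k$ on the subsample. Split each node on the coordinate that most reduces the sum of squared deviations of $r_t$ from its cell means, breaking ties by smallest index.
3. Let $g_t$ equal the subsample mean of $r_t$ on each leaf (zero on an empty leaf), and set $f_{t+1}=f_t+\nu g_t$.

We work under three assumptions.

* **(A1)** The parameters $k\ge1$, $\nu\in(0,1]$ and $\theta\in(0,1)$, the function $f^*$, and the noise law do not depend on $n$.
* **(A2)** The early trees find the signal: there are numbers $e_t\to0$ such that, for each fixed $t$, $\mathbb P(\sup_x|f_t(x)-f^*(x)|\le e_t)\to1$ as $n\to\infty$.
* **(A3)** The dimension satisfies $p\ge n^C$ and $\log p=n^{o(1)}$. Here $C$ is a sufficiently large constant depending on the objects in (A1) and (A2).

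## 3 Main Result

Define the time step and the decay rate
$$\omega=\frac{2(2^k-1)\log p}{\theta n},\qquad \gamma=\nu(2\theta-\nu).$$

**Theorem 3.1.** *Assume (A1)–(A3), and let $t_n\to\infty$ with $t_n\le n^2$.*

1. *For every fixed $\bar z$, uniformly over $t_n\le t\le\bar z/\omega$,*
$$\hat L(f_t)=\sigma^2e^{-\gamma\omega t}+o_P(1),\qquad R(f_t)=\nu^2\sigma^2\int_0^{\omega t}e^{-\gamma z}\,dz+o_P(1).$$
2. *If $\nu<2\theta$, these formulas hold uniformly over $t_n\le t\le n^2$. Moreover, $\hat L(f_{n^2})\le e^{-n}$ with probability tending to one, and*
$$R(f_{n^2})\longrightarrow\sigma^2\,\frac{\nu}{2\theta-\nu}\quad\text{in probability.}$$

Depth and dimension set the speed at which noise is fitted, but the final risk depends on the algorithm only through $\nu/\theta$. For $\nu=0.1$ and $\theta=0.5$, interpolation raises the test mean squared error by one ninth of its optimal value. For $\nu=\theta$ it doubles it.

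In the terminology of [MSA+22], overfitting is tempered for every fixed $\nu<2\theta$. At $\nu=2\theta$ the limiting training curve is flat and the risk grows linearly. Beyond that point both grow exponentially.

The next proposition, proved in Appendix B, verifies (A2) for broad classes of signals.

**Proposition 3.2.** *Under (A1) and $\log p=n^{o(1)}$, Assumption (A2) holds, with $(e_t)$ not depending on $p$, in either of the following cases.*

1. *$k=1$ and $f^*$ is additive.*
2. *$k\ge s$, and on every subcube where $f^*$ is nonconstant, it is correlated with some coordinate.*

The condition on $f^*$ in the second case holds for constants, for monotone functions, and for Lebesgue-almost every function of $s$ bits. For these signals, if $\log p/\log n\to\infty$, the theorem applies to every fixed $\nu$. A diagonal argument then gives learning rates $\nu_n\to0$ for which overfitting is benign.

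## 4 Proof of Theorem 3.1

We state the main lemmas here and prove them in Appendix A. Set
$$\tau=\sqrt{2\log p},\qquad \lambda=\tau/\sqrt{\theta n},\qquad \ell=\sqrt{\log n},\qquad \kappa=\tfrac12(1+|\theta-\nu|)<1 .$$
Then $\omega=(2^k-1)\lambda^2$ and $\lambda=n^{-1/2+o(1)}$. We choose constants in the following order.

* Take $\eta>0$ small, depending only on $k,\theta,\nu$.
* Fix $t_0$ such that $e_t\le\eta\sigma/2$ for all $t\ge t_0$. Let $M=\mathbb E\varepsilon^4/\sigma^4+10$.
* Take $\delta>0$ small, depending on everything so far. Let $C=1/(2\delta^2)$, so that $\ell\le\delta\tau$.

Constants in $O(\cdot)$ depend only on $k,\theta,\nu$. Constants in $O_*(\cdot)$ may also depend on $t_0$, $f^*$ and the noise law, but not on $\delta$. In particular, we may assume that every $O_*(\delta)$ term is at most $\eta$. Finally, let $t_1\le\min(t_n,\log n)$ tend to infinity so slowly that the events in (A2) hold for all $t\le t_1$ with probability tending to one.

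**Lemma 4.1.** *Fix an integer $q$. With probability tending to one, for all $t\le n^2$, $|A|\le q$, $W\in\{1,1_{S_t}\}$ and $a\in\{0,1,2\}$, the average $\langle W\varepsilon^a\chi_A\rangle$ is within a constant multiple of $\lambda$ of its expectation. Also $\|\varepsilon\|_\infty=O_*(\ell)$ and $\langle\varepsilon^4\rangle=\mathbb E\varepsilon^4+o(1)$.*

This follows from Bernstein's inequality, a union bound and the law of large numbers. We use it with $q=s+2^kt_0+2k+2$.

**A single split.** Consider a node with cell $c$ at depth $d$. Let $I$ be the set of subsampled examples in $c$, let $m=|I|$, and let $\bar r_c$ be the mean residual on $I$. Define
$$\tilde r_c=1_I(r-\bar r_c),\qquad \sigma_c=|\tilde r_c|/\sqrt m,\qquad v_c=\tilde r_c/|\tilde r_c| .$$
For a column $\xi$ with mean $\bar\xi$ on $I$, put $Z=v_c\cdot\xi$ and $G=Z^2/(1-\bar\xi^2)$, with $G=0$ if $\xi$ is constant on $I$. Splitting on $\xi$ reduces the sum of squares by $\sigma_c^2G$, so the winning column maximizes $G$. The tree is a constant plus the sum over its nodes of
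$$h_c=\beta_c1_c(\xi-\bar\xi),\qquad \beta_c=\frac{\sigma_cZ}{\sqrt m\,(1-\bar\xi^2)},\tag{1}$$
where $\xi$ is the winner at $c$.

We will see that a new winner is essentially a uniform column conditioned to lie in a distant half-space. The next lemma describes such a column.

**Lemma 4.2.** *Let $\xi$ be uniform on $\{\pm1\}^n$. Suppose that $|v|=1$, $\max_i|v_i|\le L\tau/\sqrt n$ and $\sum_i|v_i|^3\le L/\sqrt n$ for a constant $L$. Let $|w|\le1$, $a\in[\tau/2,2\tau]$, $Z=v\cdot\xi$ and $\mathcal H=\{Z\ge a\}$. For large $n$:*

* *(a) $\mathbb P(\mathcal H)\asymp e^{-a^2/2}/\tau$ and $\mathbb P(Z\le a+n^{-1/2}\mid\mathcal H)=O_L(\lambda)$.*
* *(b) $\mathbb P(|w\cdot\xi-a\,w\cdot v|>1+z\mid\mathcal H)=O(\tau e^{-z^2/2})$ for all $z\ge0$.*
* *(c) If $w\cdot v=0$ and $\sum_i|w_i|^3\le L/\sqrt n$, then $\mathbb E[Z\,(w\cdot\xi)\mid\mathcal H]=O_L(\tau^2\ell/\sqrt n)$ and $\mathbb E[(w\cdot\xi)^2\mid\mathcal H]=O(1)$.*
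* *(d) $\mathbb E[Z\xi_i\mid\mathcal H]=\mathbb E[Z^2\mid\mathcal H]\,v_i+O_L(\tau^2/\sqrt n)$ for every $i$.*

**Exposing the run.** We process the nodes one at a time, parents before children. The *history* contains the responses, the first $s$ columns, the subsamples drawn so far, and the index and column of every winner so far. A coordinate is *exposed* if its column is in the history. A node is *fresh* if its winner was not previously exposed. We orient a newly exposed coordinate so that $Z>0$, which does not change $h_c$.

Let the *core* $J_0$ be the set of coordinates exposed before round $t_0$. Its size is bounded. A *core node* is a node that, together with all its ancestors, splits on core coordinates. Let $\mathcal V$ be the space of functions of the core, and let $P$ be the empirical orthogonal projection onto it. For $t\ge t_0$ write
$$r_t=b_t+u_t,\qquad b_t=Pr_t .$$
The update is homogeneous in the residuals. **Whenever we examine a single round, we rescale so that $\|u_t\|=1$ and omit the index $t$.** Put $\eta_t=\eta$ for $t<t_1$ and $\eta_t=\delta$ afterwards.

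**Definition 4.3.** The run is *stable* at time $t$ if, after rescaling:

* **(S1)** $\|u\|_\infty\le\tau$ and $\langle u^4\rangle\le M$.
* **(S2)** $|\langle u^2,\chi_A\rangle|\le\delta$ for every nonempty set $A$ of exposed coordinates with $|A\setminus J_0|\le1$.
* **(S3)** $\|P(ux_j)\|\le\kappa\lambda$ and $\|Px_j\|\le\lambda$ for every exposed $j\notin J_0$.
* **(S4)** $\|b\|_\infty\le\eta_t$.

The run is *well behaved* up to a given point if it has been stable since time $t_0$, every node since then has been core or fresh, and no failure has occurred.

A *failure* is a violation of (A2) up to time $t_1$, a violation of Lemma 4.1 by exposed columns, or one of the exceptional events specified in the lemmas below and their proofs. We also declare a failure if a node is fresh when the conditional probability of this was below $n^{-10}$. Apart from finitely many events of probability $o(1)$, there are $O_*(n^4)$ possible failures, each of probability at most $n^{-10}$. Their total probability is $o(1)$.

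**Lemma 4.4.** *Suppose the run is well behaved up to a node $c$. Given the history, the winning value satisfies $G\ge\tau^2-10\log\tau$ except with probability $n^{-50}$, and $\mathbb E[(G-\tau^2)_+1\{c\text{ fresh}\}]=O(1)$.*

*Suppose also that $c$ is fresh with conditional probability at least $n^{-10}$. Condition on its being fresh, write $\mathbb E_c$ for the resulting expectation, and let $j$ be the winner. For each vector $\phi$ determined by the history:*

* *(a) Except with probability $n^{-50}$, we have $Z=\tau(1+O(\delta))$, $\bar\xi=O(\lambda)$ and*
$$\langle x_j,\phi\rangle=\frac{\tau}{\sigma_c\sqrt m}\langle\tilde r_c,\phi\rangle+O(\delta\lambda)\|\phi\| .$$
* *(b) $\mathbb E_ch_c=\Delta_c\tilde r_c+\rho_c$, where*
$$\Delta_c=2^d\lambda^2(1+O(\delta)),\qquad \|\rho_c\|_\infty=O_*(\lambda^2),\qquad \langle\rho_c,\phi\rangle=O_*(\delta\lambda^3)\|\phi\|_3 .$$
* *(c) $\mathbb E_c\langle h_c,\phi\rangle^2\le O_*(\lambda^2/n)\|\phi\|_3^2+O(\lambda^4)\langle\tilde r_c,\phi\rangle^2$ and $\mathbb E_c(\beta_c\bar\xi)^2=O_*(\lambda^2/n)$.*

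The precision in (b) matters because errors accumulate over about $\lambda^{-2}$ rounds, while a correlation of order $\lambda$ is enough to win a split. Stability keeps the previously used coordinates outside the core below that level.

**Lemma 4.5.** *If the run is well behaved up to a node and no failure occurs there, that node is core or fresh.*

Call a round *regular* if $t\ge t_1$ and its root is fresh. By Lemma 4.5, all its nodes are then fresh. The last lemma closes the induction.

**Lemma 4.6.** *With probability tending to one, the run is well behaved through time $n^2$, and the following hold uniformly.*

* *(a) $\|b_t\|_\infty=o(\|u_t\|)$ for $t\ge t_1$.*
* *(b) Every interval of $\lceil\lambda^{-2}\rceil$ rounds contains $o(\lambda^{-2})$ irregular rounds.*
* *(c) In each round $t\ge t_0$, $\|u_{t+1}\|^2/\|u_t\|^2=1+O(\lambda^2)$, and each fresh node has $\beta_c=O(\lambda)$ and $\|Ph_c\|=O_*(\lambda^2)$.*
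* *(d) In a regular round, $\sigma_c=1+o(1)$, and $\langle\tilde r_c,\phi\rangle=o(1)$ for unit $\phi\in\mathcal V$. Moreover,*
$$\frac{\|u_{t+1}\|^2}{\|u_t\|^2}=1-\gamma\sum_c\frac{\sigma_c^2G_c}{\theta n}-2\nu\sum_c\langle h_c,u-\tilde r_c\rangle+\tilde O(\lambda^3)=1-\gamma\omega+O(\delta\lambda^2).\tag{2}$$

**Proof of Theorem 3.1.** We work on the event of Lemma 4.6. When taking expectations, we stop the run at the first violation of its conclusions.

First consider $t\le\bar z/\omega$. There are $O(\bar z\lambda^{-2})$ such rounds. By Lemma 4.6(b,c), the irregular ones contribute $o(1)$ to each quantity below. Lemma 4.4 and Markov's inequality give
$$\lambda^2\sum_{c\text{ fresh}}|G_c/\tau^2-1|=o_P(1).$$
In a regular round, $\langle\tilde r_c,u-\tilde r_c\rangle=-\langle\tilde r_c,b\rangle=o(1)$. Since $\lambda/\sqrt n=o(\lambda^2)$, Lemmas 4.4(c) and 4.6(d) give
$$\mathbb E_c\big[\,|\langle h_c,u-\tilde r_c\rangle|+\|Ph_c\|+|\beta_c\bar\xi|\,\big]=o(\lambda^2).\tag{3}$$
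We have $u_{t_0}=\varepsilon-P\varepsilon$, whose norm tends to $\sigma$. Taking logarithms in (2) and summing yields
$$\|u_t\|^2=\sigma^2e^{-\gamma\omega t}+o_P(1)$$
uniformly. With Lemma 4.6(a), this proves the formula for the training error.

For the risk, return to the original scale and write $f_t=\varphi_t+A_t+E_t$. Here $\varphi_t\in\mathcal V$, and the other two terms are sums over the fresh nodes of rounds $t_0,\dots,t-1$:
$$A_t=\nu\sum_c\beta_c1_cx_{j(c)},\qquad E_t=-\nu\sum_c\beta_c\bar\xi_c1_c .$$
By (3), $\sup_x|E_t(x)|=o_P(1)$. Projecting the residuals onto $\mathcal V$ gives
$$f^*-\varphi_t=b_t-P\varepsilon+\nu\sum_cPh_c=o_P(1).$$
This also holds in the population norm, because by Lemma 4.1 every configuration of the core occurs in a constant fraction of the sample.

The terms of $A_t$ are exactly orthogonal in the population. Of any two, the later contains a factor $x_{j(c)}$ that appears neither in its own cell nor in the earlier term. Since $m=\theta n2^{-d}(1+o(1))$, equation (1) gives
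$$R(f_t)=\nu^2\sum_c2^{-d(c)}\beta_c^2+o_P(1)=\nu^2\omega\sum_{t_0\le t'<t}\|u_{t'}\|^2+o_P(1).$$
This Riemann sum proves part 1.

Now let $\gamma>0$. For small $\delta$, equation (2) and Lemma 4.6(b,c) imply $\|u_t\|^2\le2\sigma^2e^{-\gamma\omega t/2}$ for $t_0\le t\le n^2$. Hence $\hat L(f_{n^2})\le e^{-n}$ for large $n$.

Each round contributes $O(\lambda^2)\|u_t\|^2$ to $\mathbb E_xA^2$, and $O_*(\lambda^2)\|u_t\|$ to $E$ and to $\sum_cPh_c$. The rounds after $\bar z/\omega$ therefore contribute $O_*(e^{-\gamma\bar z/4})$ in total. Letting $\bar z\to\infty$ after $n\to\infty$ proves part 2. ∎

## 5 Discussion

In this model, the cost of interpolating with greedy boosted trees is set by the ratio of the learning rate to the subsampling fraction. A continuous-time analysis cannot detect this cost, since it vanishes as $\nu\to0$. At any fixed learning rate, however, it eventually exceeds the $1/\log(p/n)$ term associated with $\ell_1$ interpolation.

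The result has several limits. We allow $\theta$ to be arbitrarily close to one, but not equal to one. Subsampling is used to show that a column's losses at earlier nodes barely affect its behavior at the current node. We expect the limit $\sigma^2\nu/(2-\nu)$ without subsampling, but have not proved it. We follow the algorithm for $n^2$ rounds, by which time the training error is exponentially small, and make no claim about later rounds. The exponent $C$ is not optimized. Continuous features and the regime $p\ll n$, where coordinates must be reused, remain open.

## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.2

We use the Berry–Esseen theorem in the following form [Ben05]. Let $U_i$ be independent centered vectors in dimension one or two, whose sum has invertible covariance $\Sigma$. On convex sets, the law of $\sum_iU_i$ differs from $N(0,\Sigma)$ by at most an absolute constant times $\sum_i\mathbb E|\Sigma^{-1/2}U_i|^3$.

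Let $Q$ be the product measure with density proportional to $e^{aZ}$. Under $Q$, the mean of $\xi_i$ is $\tanh(av_i)$. Taylor expansion gives
$$|\mathbb E_Q\xi-av|=\tilde O(1/n),\qquad \operatorname{Var}_Q\xi_i=1-\tilde O(1/n),\qquad \log\mathbb Ee^{aZ}=a^2/2+\tilde O(1/n).$$
Let $W(z)=e^{-a(z-a)}1\{z\ge a\}$, which has total variation $2$. Berry–Esseen gives $\mathbb E_QW(Z)\asymp1/\tau$, and therefore
$$\mathbb P(\mathcal H)=e^{-a^2}\,\mathbb Ee^{aZ}\,\mathbb E_QW(Z)\asymp e^{-a^2/2}/\tau .$$
The law conditioned on $\mathcal H$ has density $W(Z)/\mathbb E_QW(Z)=O(\tau)$ with respect to $Q$. Under $Q$, the probability that $Z$ lies in a given interval of length $n^{-1/2}$ is $O_L(n^{-1/2})$. This proves (a). Hoeffding's inequality under $Q$ proves (b).

For (c), let $Y$ be $w\cdot\xi$ plus an independent normalized sum of $n$ random signs. The added term makes the covariance of $(Z,Y)$ well conditioned. It leaves the first moment in (c) unchanged and can only increase the second.

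Under $Q$, both the mean of $Y$ and its covariance with $Z$ are $\tilde O(1/n)$. Apply Berry–Esseen to quadrants, and integrate over thresholds for $Y$ up to a large multiple of $\ell$. Hoeffding's inequality handles larger thresholds. Uniformly in $z$, we obtain
$$\mathbb E_Q[Y;Z\ge z]=O_L(\ell/\sqrt n),\qquad \mathbb E_Q[Y^2;Z\ge z]=\operatorname{Var}_Q(Y)\,Q(Z\ge z)+O_L(\ell^2/\sqrt n).$$
Integrate these estimates by parts against $zW(z)$ and $W(z)$, whose total variations are $2a$ and $2$. Dividing by $\mathbb E_QW(Z)$ proves (c).

For (d), put $W_1(z)=zW(z)$ and $Z'=Z-v_i\xi_i$. Then
$$|\operatorname{Cov}_Q(\xi_i,W_1(Z))|\le|\mathbb E_QW_1(Z'+v_i)-\mathbb E_QW_1(Z'-v_i)| .$$
Replacing $Z'$ by a Gaussian costs $O_L(\tau/\sqrt n)$. For a Gaussian, the difference is $O(|v_i|\int W_1)=O(|v_i|)$. Hence
$$\mathbb E[Z\xi_i\mid\mathcal H]=a\,\mathbb E[Z\mid\mathcal H]\,v_i+O_L(\tau^2/\sqrt n).$$
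Finally, $z(z-a)W(z)$ is bounded by a constant, so $\mathbb E[Z^2-aZ\mid\mathcal H]=O(\tau)$. This proves (d). ∎

### A.2 Proof of Lemma 4.4

We argue by induction over nodes, so (a) is available at earlier fresh nodes. We first record two consequences of (a).

Let $\phi^\#=1_c\phi-1_I\,m^{-1}\sum_{i\in c}\phi_i$. Then $\langle h_c,\phi\rangle=\beta_c\langle x_j,\phi^\#\rangle$, $\langle\tilde r_c,\phi^\#\rangle=\langle\tilde r_c,\phi\rangle$ and $\|\phi^\#\|_q=O(\|\phi\|_q)$. Also $\tau\|\tilde r_c\|/(\sigma_c\sqrt m)=\sqrt\theta\,\lambda$. Thus (a) implies
$$|\langle x_j,\phi\rangle|\le\lambda\|\phi\|,\qquad |\langle h_c,\phi\rangle|\le O(\lambda^2)|\langle\tilde r_c,\phi\rangle|+O(\delta\lambda^2)\|\phi\| .\tag{4}$$

**Averages within a round.** Let $\phi$ be known before the subsample $S$ is drawn. Let $A$ be a nonempty set of coordinates exposed in the current round. Barring failures,
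$$\langle1_S\phi\rangle=\theta\langle\phi\rangle+O(\delta\lambda)\|\phi\|,\qquad |\langle\phi\chi_A\rangle|,\ |\langle1_S\phi\chi_A\rangle|\le\lambda\|\phi\| .\tag{5}$$
The first estimate is Hoeffding's inequality. The others follow by applying (4) to the last exposed member of $A$. Throughout the appendix, (a), (4) and (5) are applied to only $O_*(n^2)$ vectors per round.

Each current cell constrains only core coordinates and coordinates exposed in this round. Expand its indicator into monomials. Then (5), Lemma 4.1, (S2), (S4) and $Pu=0$ give
$$\begin{gathered}m=\theta n2^{-d}(1+\tilde O(\lambda)),\qquad \langle1_Iu^2\rangle=\theta2^{-d}(1+O(\delta)),\\ \|\tilde r_c-1_Iu\|_\infty=O(\eta_t),\qquad \sigma_c=1+O(\eta_t).\end{gathered}\tag{6}$$
By (S1), $v_c$ satisfies the hypotheses of Lemma 4.2 with $L=O_*(1)$.

**Earlier nodes.** We claim that every earlier node $c'$ has winning value at least $(1-\delta)^2\tau^2$, and that
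$$|v_{c'}\cdot v_c|\le\varrho:=\max\{(1+\theta)/2,\,3/4\}^{1/2}<1 .\tag{7}$$

For nodes from round $t_0$ onwards, the first claim holds by induction. Before $t_0$, every cell contains a constant fraction of the sample, so $f_t$ is a bounded function of boundedly many coordinates. Lemma 4.1 then gives $\sigma_{c'}^2\ge\sigma^2-o(1)$ on the original scale. Hence $v_{c'}$ also satisfies the hypotheses of Lemma 4.2.

Fix a candidate sequence of winners preceding such an early node. Condition on their columns, the first $s$ columns, the responses and the subsamples. This determines $v_{c'}$. If it satisfies those hypotheses, each remaining column independently has $Z\ge(1-\delta)\tau$ with probability at least $n/p$. The probability that none does is at most $e^{-n/2}$. A union bound over the $p^{O_*(1)}$ sequences proves the first claim.

For (7), suppose first that $c'$ belongs to an earlier round. Then $|v_{c'}\cdot v_c|^2\le|1_Sv_{c'}|^2=\theta+o(1)$ by (5). If $c'$ is an ancestor of $c$, then $|1_cv_{c'}|^2\le1/2+O(\eta)$ by (6). In the remaining case the supports are disjoint.

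**The law of an unexposed column.** The event that a given history occurs imposes a separate condition on each unexposed column: it must lose at every earlier node. Given the history, these columns are therefore independent, and column $j$ is uniform on a set $\mathcal E_j=-\mathcal E_j$.

At any node, a uniform column has $|\bar\xi|=O(\lambda)$ except with probability $p^{-10}$. Apart from these events, a column outside $\mathcal E_j$ satisfies $|v_{c'}\cdot\xi|\ge(1-2\delta)\tau$ for some earlier $c'$. In particular, $\mathbb P(\mathcal E_j)\ge1/2$.

Let $\mathcal H_a=\{v_c\cdot\xi\ge a\}$ with $|a-\tau|\le2\delta\tau$. Applying Hoeffding's inequality to $(v_c\pm v_{c'})\cdot\xi$, we get
$$\mathbb P(\mathcal H_a\setminus\mathcal E_j)\le O(n^2)\left[\exp\Big(-\frac{(1-2\delta)^2\tau^2}{1+\varrho}\Big)+p^{-10}\right]\le n^{-100}\,\mathbb P(\mathcal H_a).\tag{8}$$
The last step uses Lemma 4.2(a), $\varrho<1$ and $\tau^2\ge\delta^{-2}\log n$, with $\delta$ small.

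By (8), each unexposed column has $G\ge\tau^2-10\log\tau$ with conditional probability at least a constant times $\tau^4/p$. At least two of them do so, except with probability $n^{-100}$.

In the other direction, Hoeffding's inequality and a union bound show that the largest unexposed value exceeds $\tau^2+z$ with probability $O(e^{-z/3}+p^{-9})$. Since $G\le n$ always, the first two assertions of the lemma follow.

**The law of the winner.** Condition on freshness, on the winning index $j$, and on all the other columns. Let $\Gamma$ be their largest value of $G$. Except with probability $n^{-80}$, both $\sqrt\Gamma$ and the winner's $\sqrt G$ are within $\delta\tau$ of $\tau$.

The oriented winner is uniform on $\mathcal E_j\cap\{G>\Gamma,\ Z>0\}$, possibly with $\ge$ in place of $>$ because of ties. Set $a=\sqrt\Gamma-n^{-1/2}$. If $G\ge\Gamma$, $Z>0$ and $\bar\xi=O(\lambda)$, then $Z\ge a$. Conversely, $Z>\sqrt\Gamma$ implies $G>\Gamma$. Lemma 4.2(a) and (8) now give two comparisons with the uniform law on $\mathcal H_a$:

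* The total variation distance between the two laws is $O_*(\lambda)$.
* Outside an event of probability $n^{-100}$, the winner's law has density at most $2$ with respect to that uniform law.

The density bound and Lemma 4.2(b), with $z=20\ell$, prove (a). Exceptional events have a negligible effect on moments, because $|\beta_c|$ and $\|h_c\|_\infty$ never exceed $2\|r\|_\infty$.

For (b) and (c), write $\phi$ as a multiple of $\tilde r_c$ plus an orthogonal remainder $\phi^\perp$. By (S1), $\|\phi^\perp\|_3=O_*(\|\phi\|_3)$. Note that $\langle h_c,\tilde r_c\rangle=\sigma_c^2G/n$. The second moment bound in Lemma 4.2(c), applied in the directions $(\phi^\perp)^\#$ and $1_I$, proves (c).

Define $\Delta_c=\mathbb E_cG/m$, which has the stated size. Then $\langle\rho_c,\phi\rangle=\mathbb E_c\langle h_c,\phi^\perp\rangle$. The factor $(1-\bar\xi^2)^{-1}=1+\tilde O(1/n)$ in (1) is negligible. Under the uniform law on $\mathcal H_a$, Lemma 4.2(c) bounds this expectation by
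$$O_*(\tau^2\ell\,n^{-3/2})\|\phi\|_3=O_*(\delta\lambda^3)\|\phi\|_3 .$$
Under both laws the integrand is $O(\delta\lambda^2)\|\phi\|$ outside exceptional events. Changing the law therefore costs another $O_*(\delta\lambda^3)\|\phi\|$.

Finally, $\beta_c\bar\xi=O(\lambda^2)$ and $\|h_c\|_\infty=O(\lambda)$ outside exceptional events. Lemma 4.2(d) and the total variation bound give $\|\rho_c\|_\infty=O_*(\lambda^2)$. ∎

### A.3 Proof of Lemma 4.5

Write $Z(c,j)=n\langle\tilde r_c,x_j\rangle/(\sigma_c\sqrt m)$. For an exposed coordinate not constrained by $c$, Lemma 4.1 gives $G=Z^2(1+o(1))$. A constrained coordinate has $G=0$. By Lemma 4.4, a coordinate cannot win if $|Z|/\tau$ is at most a constant below one.

**Case 1: all ancestors of $c$ are core nodes.** Let $j\notin J_0$ have been exposed in an earlier round. By (5), (S3) and (S4),
$$\langle\tilde r_c,x_j\rangle=\theta\langle1_c,P(ux_j)\rangle+\theta\langle1_c(b-\bar r_c),Px_j\rangle+O(\delta\lambda),$$
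whose absolute value is at most $\theta2^{-d/2}\kappa\lambda+O(\eta\lambda)$. Hence $|Z(c,j)|\le(\kappa+O(\eta))\tau$.

If $j$ was exposed in the current round, its node is disjoint from $c$. The vectors $\tilde r_c$ for all core subcubes are known once $S$ is drawn, so Lemma 4.4(a) gives $Z(c,j)=O(\delta\tau)$. The winner is therefore a core coordinate or a new one.

**Case 2: the node is a child $c'$ of a fresh node $c$.** Let $j$ be the winner at $c$. Let $F$ be a bounded vector, known before $j$ is exposed, with $\langle1_S1_{c'}F\rangle=O_*(\lambda)$. We have $1_{c'}=1_c(1\pm x_j)/2$ and $\bar r_{c'}-\bar r_c=O(\lambda)$. Lemma 4.4(a), applied to $\tilde r_cF$, gives
$$\langle\tilde r_{c'},F\rangle=\tfrac12\langle\tilde r_c,F\rangle+O(\lambda)|\langle\tilde r_c^2,F\rangle|+O(\delta\lambda)\|F\|_\infty+O_*(\lambda^2).\tag{9}$$

Take $F=x_{j'}$, where $j'$ was exposed before $j$ and is not constrained by $c$. By (5), (6) and (S2), $\langle\tilde r_c^2,x_{j'}\rangle=O(\eta)$. Since $j'$ lost at $c$, we also have $|Z(c,j')|\le(1+O(\delta))\tau$. Therefore
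$$|Z(c',j')|\le(2^{-1/2}+O(\eta))\,\tau .$$
A coordinate exposed between $c$ and $c'$ won at a node disjoint from $c'$. Its score at $c'$ is $O(\delta\tau)$ by Lemma 4.4(a). No exposed coordinate can win, so $c'$ is fresh. ∎

### A.4 Proof of Lemma 4.6

Stability at $t_0$ follows from $u_{t_0}=\varepsilon-P\varepsilon$, Lemma 4.1 and (A2). We show that, in the absence of failures, there is no first time at which stability is lost.

**One round.** Let $H$ be the sum of $h_c$ over the fresh nodes. By Lemma 4.5, $T=g-H$ belongs to $\mathcal V$. Before rescaling for the next round, the updates are
$$u^+=u-\nu(H-PH),\qquad b^+=b-\nu T-\nu PH .$$
By (1), (4), (5) and (6),
$$\|H\|_\infty=O(\lambda),\qquad \|Ph_c\|_\infty=O_*(\eta_t\lambda^2),\qquad \|u^+\|^2=1+O(\lambda^2).\tag{10}$$
This proves (c). Write
$$H=\sum_c(\Delta_c\tilde r_c+\rho_c)+N,\qquad N=\sum_c(h_c-\mathbb E_ch_c).$$

Suppose the round is regular. Let $\phi$ be known at its start, with $\|\phi\|_\infty=\tilde O(1)$. By (5),
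$$\langle\tilde r_c,\phi\rangle=\theta2^{-d}\langle r-\langle r\rangle,\phi\rangle+\tilde O(\lambda),\qquad \sigma_c^2=1+\|b-\langle b\rangle\|^2+\tilde O(\lambda).\tag{11}$$
The function $H^2$ is a polynomial in the newly exposed coordinates, with coefficients $O(\lambda^2)$. Its constant term is $\sum_c\sigma_c^2G_c/(\theta n)+\tilde O(\lambda^3)$. Consequently,
$$\begin{aligned}\langle H,\phi\rangle&=\theta\omega(1+O(\delta))\langle r-\langle r\rangle,\phi\rangle+\langle N,\phi\rangle+\tilde O(\lambda^3),\\ \langle H^2,\phi\rangle&=\omega(1+O(\delta))\langle\phi\rangle+\tilde O(\lambda^3).\end{aligned}\tag{12}$$
Expanding $\|u^+\|^2$ and using $\langle h_c,\tilde r_c\rangle=\sigma_c^2G_c/n$ gives the first equality in (2). The second follows from (4).

The drift shrinks linear statistics at rate $\nu\theta\omega$, while rescaling expands them at rate $\gamma\omega/2$. The difference,
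$$\alpha=\nu\theta\omega-\gamma\omega/2=\nu^2\omega/2,$$
is always positive. This contraction is what preserves stability.

**Martingale sums.** Freedman's inequality [Fre75] states that a sum of martingale differences bounded by $B$, with total conditional variance at most $V$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2Bz))$.

We apply it with weights $(1-q\alpha)^{t-1-t'}$ on round $t'$, for $q\in\{1,2,4\}$. These weights sum to $O(\lambda^{-2})$. We stop when the run ceases to be well behaved, and truncate increments on the exceptional events of Lemma 4.4(a). Truncation changes their means by at most $n^{-40}$. Each of the following bounds fails with probability at most $n^{-20}$.

* **(M1)** If $\|\phi\|_\infty=\tilde O(1)$, the weighted sum of $\langle N,\phi\rangle$ is $\tilde O(\lambda)$. Here $\phi$ may vary predictably between rounds. The increments are $\tilde O(\lambda^2)$ by (4).
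* **(M2)** The weighted sum of $N_i+\omega(1_S(i)-\theta)u_i$ is $O(\ell)$. The increments are $O(\lambda)$.
* **(M3)** If $\|F\|_\infty=O_*(1)$ and $\langle\tilde r_c,F\rangle=O_*(\lambda)$ at all fresh nodes, the weighted sum of $\langle N,F\rangle$ is $O_*(\ell/\sqrt n)=O_*(\delta\lambda)$. The increments are $O_*(\lambda^2)$, with variance $O_*(\lambda^2/n)$ by Lemma 4.4(c).

Below, a prime denotes the value of a statistic in the next round, after rescaling.

**Step 1: the core and the irregular rounds.** For $t\le t_1$, equation (10) gives $\|u_t\|=\sigma+o(1)$ on the original scale. Hence (A2) implies (S4) up to time $t_1$, and $\|b_{t_1}\|_\infty=o(1)$.

Let $t\ge t_1$, write $\phi^\circ=\phi-\langle\phi\rangle$, and put $D=\|b^\circ\|^2$. Let $\Pi$ be the empirical projection onto functions that are constant on the partition defined by the core nodes. The function $T$ consists of the subsample means of $r$ on this partition, so (5) gives
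$$T=\Pi b+O_*(\delta\lambda).$$
In particular, $\langle b^+\rangle=(1-\nu)\langle b\rangle+O_*(\lambda)$, and the rescaled mean stays $o(1)$.

In an irregular round the root is a core node with $G\ge(1-o(1))\tau^2$. Thus $\|T^\circ\|^2\ge\lambda^2/2$, and
$$\|b^\circ-\nu T^\circ\|^2\le D-\nu\|T^\circ\|^2+O_*(\delta\lambda)\|T^\circ\|\le D-\nu\lambda^2/4 .$$
The term $PH$ and the rescaling change this bound by $O_*(\delta\lambda^2)$. In a regular round $T^\circ=0$, and we use (2) and (12) with $\phi=b^\circ$. Combining the two cases,
$$D'\le(1-\alpha)D-\tfrac{\nu}{8}\lambda^2\,1\{\text{irregular}\}-2\nu\langle N,b^\circ\rangle\,1\{\text{regular}\}+\tilde O(\lambda^3).$$
Regularity is determined by the freshness of the root, on which $\mathbb E_c$ conditions, so (M1) applies. Iterating gives
$$D_t+\frac\nu8\lambda^2\sum_{t_1\le t'<t}(1-\alpha)^{t-1-t'}1\{t'\text{ irregular}\}\le D_{t_1}+\tilde O(\lambda)=o(1).\tag{13}$$
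This preserves (S4) and proves (a). It proves (b) because $t_1\lambda^2\to0$. Together with (11), it completes (d).

We will use (13) in the following form: additional errors of size $O_*(B\lambda^2)$ in the irregular rounds have weighted sum $o(B)$.

**Step 2: no example dominates.** In a regular round, the coefficients $\Delta_c$ along any path sum to $\omega(1+O(\delta))$. Lemma 4.4(b), (2) and (10) give
$$u_i'=(1-\alpha)u_i-\nu\big[N_i+\omega(1_S(i)-\theta)u_i\big]+O(\delta\tau\lambda^2)+O_*(\lambda^2).$$
The same equation holds in an irregular round with an additional error $O(\tau\lambda^2)$. By (M2), (13) and the initial bound $O_*(\ell)$,
$$|u_i|\le O_*(\ell)+O(\delta\tau)+o(\tau)<\tau .$$

**Step 3: second and fourth moments.** Let $K=\langle u^4\rangle$. Expand $(u^+)^4$, and apply the two estimates in (12) to $u^3-Pu^3$ and $u^2$, respectively. In a regular round,
$$K'=(1-4\alpha)K+12\alpha-4\nu\langle N,u^3-Pu^3\rangle+O_*(\delta\lambda^2).$$
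An irregular round adds an error $O_*(\lambda^2)$, since $\langle|\tilde r_c||u|^3\rangle=O_*(1)$. By (M1) and (13),
$$K\le\max(K_{t_0},3)+O_*(\delta)+o(1)<M .$$
Together with Step 2, this preserves (S1).

Next let $U=\langle u^2,\chi_A\rangle$, with $A$ as in (S2). Lemma 4.1 gives $\langle\chi_A\rangle=O_*(\lambda)$. In a regular round, the same expansion yields
$$U'=(1-2\alpha)U-2\nu\langle N,u\chi_A-P(u\chi_A)\rangle+O(\delta\lambda^2)|U|+\tilde O(\lambda^3).$$
An irregular round again adds $O_*(\lambda^2)$.

The initial value of $U$ is $\tilde O(\lambda)$. For $A\subseteq J_0$ this follows from Lemma 4.1. Otherwise it follows from (5) and (10), at the end of the round in which the non-core coordinate is exposed. Hence $|U|\le O(\delta^2)+o(1)<\delta$, which preserves (S2).

**Step 4: correlations with used coordinates.** Suppose $j$ is exposed at node $c$. Lemma 4.4(a), applied to a basis of $\mathcal V$, gives $\|Px_j\|\le(\sqrt\theta+O_*(\delta))\lambda\le\lambda$. This quantity never changes.

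For any unit $\phi\in\mathcal V$, Lemma 4.4(a), (5), (6) and (S2) give
$$\langle u,\phi x_j\rangle=\theta\,2^{d/2}\lambda\langle1_c,\phi\rangle+O(\eta\lambda).$$
By (1),
$$\langle h_c,\phi x_j\rangle=2^{d/2}\lambda\langle1_c,\phi\rangle+O(\eta\lambda).$$
Every other fresh node of the round contributes $O_*(\lambda^2)$ by (5), because its own coordinate does not cancel. So does $PH$. By Cauchy–Schwarz, $2^{d/2}|\langle1_c,\phi\rangle|\le1+o(1)$. At the end of this round, therefore,
$$\|P(u'x_j)\|\le(|\theta-\nu|+O(\eta))\,\lambda .\tag{14}$$

For later rounds, let $F=\phi x_j$, with $\phi$ in a fixed orthonormal basis of $\mathcal V$. At a core subcube, (5) and (S3) give $\langle\tilde r_c,F\rangle=O_*(\lambda)$. By (9), the same bound holds at all nodes, so (M3) applies.

In a regular round we need a finer estimate. At the root, (5), (S3) and (S4) give $\langle\tilde r_c,F\rangle=\theta\langle u,F\rangle+O_*(\delta\lambda)$. At every node, $\langle\tilde r_c^2,F\rangle=O_*(\delta)$ by (5), (6) and (S2). Iterating (9),
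$$\langle\tilde r_c,F\rangle=\theta2^{-d}\langle u,F\rangle+O_*(\delta\lambda).$$
Also $\langle PH,F\rangle=O_*(\delta\lambda^3)$ by (10) and (S3). Lemma 4.4(b) and (2) now yield
$$\langle u',F\rangle=(1-\alpha)\langle u,F\rangle-\nu\langle N,F\rangle+O_*(\delta\lambda^3).$$
An irregular round adds $O_*(\lambda^3)$. Iterating from (14), and using (M3) and (13), we obtain
$$\|P(ux_j)\|\le\big(|\theta-\nu|+O(\eta)+O_*(\delta)+o(1)\big)\lambda<\kappa\lambda .$$
This preserves (S3) and completes the induction. ∎

## B Proof of Proposition 3.2

Fix the number of rounds. By the concentration argument of Lemma 4.1, subsample means of $\varepsilon$, and of bounded functions of the first $s$ coordinates, converge to their population values uniformly over subcubes of depth at most $k$. All $o_P(1)$ terms for functions below are in supremum norm.

For stumps, suppose inductively that
$$f^*-f_t=a_{t,0}+\sum_{j\le s}a_{t,j}x_j+o_P(1).$$
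The fitted slope of coordinate $j$ is $a_{t,j}+o_P(1)$ for $j\le s$, and is uniformly $o_P(1)$ for $j>s$. The winner has the largest absolute slope up to $o_P(1)$. Thus the representation persists, $a_{t+1,0}=(1-\nu)a_{t,0}+o_P(1)$, and
$$\sum_{j\le s}a_{t+1,j}^2\le(1-\nu/s)\sum_{j\le s}a_{t,j}^2+o_P(1).$$
This gives (A2) with geometrically decreasing $e_t$.

In the second case, we show by induction that $f^*-f_t=(1-\nu)^tf^*+o_P(1)$. If $(1-\nu)^t=0$, every leaf value is $o_P(1)$ and the claim persists.

Otherwise, at any node where $f^*$ is nonconstant, some split has population gain bounded away from zero. Irrelevant coordinates have population gain zero, so the winner is a new relevant coordinate on that path, with probability tending to one. Since $k\ge s$, the function $f^*$ is constant on every leaf. Hence $g_t=(1-\nu)^tf^*+o_P(1)$, which proves the claim and (A2). ∎
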